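# Reconstructing Deterministic and Decomposable Boolean Classifiers from the SHAP-Scores of a Single Entity

Claude

*Autonomous unpublished manuscript*

## Abstract

Arenas, Barceló, Bertossi and Monet proved that the SHAP-scores of a deterministic and decomposable Boolean circuit can be computed exactly, in polynomial time, under any product distribution. We ask how much these scores disclose about a circuit that is kept secret. We show that the explanations of one entity, under distributions arbitrarily close to the uniform one, yield an exact copy of the classifier. For circuits of polynomial size, the running time is quasi-polynomial if the circuit has bounded depth or is structured by an unknown vtree, and $2^{n^{o(1)}}$ if it is a formula. For an arbitrary circuit of size $s\ge n$ it is $2^{\tilde O(\sqrt s)}$. In contrast, exponentially many explanations can be necessary when the distribution is exactly uniform.

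The algorithm is an instance of a general theorem: any explicit polynomial equation satisfied by the multilinear Taylor coefficients of a class of models gives a worst-case learning algorithm for that class. In particular, arithmetic circuits of constant depth can be learned exactly from value queries in time $2^{n^\varepsilon}$, for every $\varepsilon>0$.

## 1 Introduction

An institution that makes decisions with a classifier may have to explain each decision while keeping the classifier confidential. A bank, for instance, may tell an applicant which features counted against them without publishing its lending rules. The usual compromise is to release *local* explanations, such as SHAP-scores (Lundberg and Lee 2017). These are defined relative to a distribution on entities, which describes the population with which the applicant is compared.

Arenas et al. (2021) showed that exact scores are affordable for *deterministic and decomposable Boolean circuits*, first under the uniform distribution and then under any product distribution given as input; see also Van den Broeck et al. (2021). They also observed that the scores of any one entity determine the number of accepted entities, and used this to prove hardness results. The observation has a second reading: an exact local explanation contains global information. This leads to the question that we study here. *Can the recipient of such explanations rebuild the classifier?*

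**Example 1.1.** Suppose that a classifier accepts one secret entity $\mathbf a$ and nothing else. Finding $\mathbf a$ by asking for decisions takes exponentially many queries. Now take any entity and ask for its explanation twice, the second time after slightly raising the probability that feature $x$ is $1$. The sum of the scores goes down if $\mathbf a(x)=1$, and up otherwise. Hence $n+1$ explanations disclose $\mathbf a$. ∎

For general circuits the difficulty is computational. We know neither the gates nor the way in which they split the features, and we want a copy that is correct on every entity. Our contributions are the following.

1. We give a reconstruction algorithm that uses one entity and non-adaptive queries, with the running times stated in the abstract. It makes no genericity assumption on the circuit, and it never searches for a variable order. Its quasi-polynomial cases include OBDDs, SDDs, and bounded-depth combinations of such circuits with different orders.
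2. We show that varying the distribution is necessary. Under the uniform distribution, exponentially many explanations are needed even for OBDDs of constant width and known order.
3. We extend the algorithm to polynomials of arbitrary degree and to arbitrary explicit equations. This turns lower bound proofs into worst-case learning algorithms.

These results should be compared with work on model extraction (Tramèr et al. 2016; Milli et al. 2019) and, more closely, on learning arithmetic circuits. Read-once oblivious branching programs are learnable in polynomial time when their order is known (Beimel et al. 2000; Klivans and Shpilka 2006). Finding the order is NP-hard, although it is feasible for generic instances (Bhargava et al. 2024). Cohen (2026) finds the tree of a tensor network state under a gap assumption. Other algorithms handle random multilinear formulas (Gupta, Kayal and Lokam 2011), bounded top fan-in (Bhargava, Saraf and Volkovich 2020), or non-degenerate circuits (Kayal and Saha 2019; Garg, Kayal and Saha 2020). To our knowledge, no subexponential worst-case algorithm has been published for multilinear formulas or for general constant-depth circuits. Unlike most of these algorithms, ours is *improper*: the copy does not belong to the class of the original.

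The Boolean counterpart of our third result is due to Carmosino et al. (2016). The closest technique is that of Guo et al. (2019), who recover a polynomial, degree by degree, from a differential equation along a line. The classes that we consider are not closed under linear changes of variables, so we may only fix variables. Our idea is to obtain one equation for each small set of features, and to solve all of them together.

**Paper structure.** Section 2 fixes notation. Section 3 gives the reconstruction algorithm, and Section 4 its limits. Section 5 treats arbitrary equations and non-Boolean models, and Section 6 lists what remains open. Two proofs are in the appendix.

## 2 Preliminaries

### 2.1 Entities, distributions and classifiers

Let $X$ be a set of $n\ge 2$ features. An *entity* is a map $\mathbf e:X\to\{0,1\}$, and a *classifier* $M$ maps entities to $\{0,1\}$. A vector $p\in[0,1]^X$ defines the product distribution in which feature $x$ is $1$ with probability $p_x$. The *expectation polynomial* of $M$ is

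$$f_M(p)=\sum_{\mathbf e}M(\mathbf e)\prod_{\mathbf e(x)=1}p_x\prod_{\mathbf e(x)=0}(1-p_x).$$

It is multilinear, and $f_M(\mathbf e)=M(\mathbf e)$. We identify features with variables. For $S\subseteq X$, we write $\partial_S$ for the derivative taken once in each variable of $S$. Logarithms are in base 2.

### 2.2 The SHAP-score

Let $\phi(S)$ be the value of $f_M$ at the point that equals $\mathbf e$ on $S$ and $p$ elsewhere. Then

$$\mathsf{SHAP}_p(M,\mathbf e,x)=\sum_{S\subseteq X\setminus\{x\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(\phi(S\cup\{x\})-\phi(S)\big).$$

We use two standard identities, the efficiency property and the formula of Owen (1972):

$$\sum_{x\in X}\mathsf{SHAP}_p(M,\mathbf e,x)=M(\mathbf e)-f_M(p),\tag{1}$$

$$\mathsf{SHAP}_p(M,\mathbf e,x)=(\mathbf e(x)-p_x)\int_0^1\partial_xf_M\big(p+t(\mathbf e-p)\big)\,dt.\tag{2}$$

An *explanation query* $(\mathbf e,p)$, with $p$ rational, returns $M(\mathbf e)$ and the $n$ scores.

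### 2.3 Deterministic and decomposable circuits

For a gate $g$, let $\mathsf{var}(g)$ be the set of features that occur below it. A circuit with $\land$-, $\lor$- and $\neg$-gates is a *d-D circuit* if the inputs of each $\land$-gate have disjoint sets of features, and no entity satisfies two inputs of the same $\lor$-gate. Its size $s$ counts gates and wires. It is a *formula* if its graph is a tree.

Replacing $\land$ by $\times$, $\lor$ by $+$, and $\neg g$ by $1-g$ gives an arithmetic circuit of size $O(s)$ for $f_M$. This circuit is *syntactically multilinear*: the inputs of each product use disjoint variables. We write $f_g$ for the polynomial computed at $g$.

A *vtree* is a rooted binary tree with leaf set $X$. A circuit is *structured* if there is a vtree such that every $\land$-gate has two inputs, whose features lie respectively below the two children of some node (Pipatsrisawat and Darwiche 2008). Decision trees, OBDDs and SDDs translate into structured d-D circuits of polynomial size.

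We call a gate *0-layered* if its subcircuit is structured, by a vtree that may depend on the gate. A gate is *$h$-layered* if it is obtained, using only $\lor$ and $\neg$, from $(h-1)$-layered gates and from conjunctions of such gates. In particular, a circuit with at most $h$ $\land$-gates on each path is $h$-layered, whatever its fan-in.

### 2.4 Rank

Let $g$ be a multilinear polynomial over a set $T$ of variables, and let $Y\subseteq T$. Then $\mathrm{rk}_Y(g)$ is the least $r$ such that $g=\sum_{i\le r}a_ib_i$, with each $a_i$ over $Y$ and each $b_i$ over $T\setminus Y$. Equivalently, it is the rank of the coefficient matrix of $g$, with rows indexed by subsets of $Y$ and columns by subsets of $T\setminus Y$.

Rank is subadditive in $g$. It is unchanged by translating the variables and by complementing $Y$. Moreover, $\mathrm{rk}_Y(g)\le2^{|Y|}$, and $\mathrm{rk}_{Y\cup Y'}(g)\le\mathrm{rk}_Y(g)\,\mathrm{rk}_{Y'}(g)$ for disjoint $Y,Y'$.

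A *halving* of $T$ is a partition $(A,B)$ of $T$ with $|A|=|B|$. We say that $g$ has *full rank* if $\mathrm{rk}_A(g)=2^{|T|/2}$ for every halving.

## 3 Reconstruction from SHAP-Scores

An *exact copy* of $M$ is a deterministic program that computes $f_M(y)$ for every rational vector $y$. It gives the decision of $M$ on every entity. By (2) and interpolation, it also gives every SHAP-score under every product distribution. Our time bounds apply both to building the copy and to running it, and omit factors polynomial in the bit lengths of the numerical inputs.

**Theorem 3.1.** *Let $M$ be computed by an unknown d-D circuit of size at most $s$. Fix any entity $\mathbf e$ and rationals $0<a<b<1$. Given $s$, a randomized algorithm makes non-adaptive explanation queries $(\mathbf e,p)$ with $p\in[a,b]^X$, and outputs an exact copy of $M$ with probability at least $2/3$. Its running time is*

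1. *$n^{O(\log s)}$ for structured circuits;*
2. *$n^{O(\log^{h+3}s)}$ for $h$-layered circuits, for each fixed $h$;*
3. *$n^{2^{O(\sqrt{\log s})}}$ for formulas;*
4. *$n^{O(\sqrt s\log s)}$ for arbitrary d-D circuits.*

The proof passes through one property of polynomials. Let $f$ be multilinear over $X$, let $K\ge2$ be even, and let $(A,B)$ be a halving of a set $T\subseteq X$ of size $K$. Consider the square matrix of polynomials

$$D^{A,B}=\big(\partial_{S\cup S'}f\big)_{S\subseteq A,\;S'\subseteq B}.$$

We say that $f$ is *$K$-singular* if every set $T$ of size $K$ has a halving for which $\det D^{A,B}$ is the zero polynomial.

Section 3.1 shows that $K$-singular polynomials can be reconstructed in time $n^{O(K)}$. This part does not mention circuits. Section 3.2 bounds $K$ for each of the four classes.

### 3.1 Reconstructing $K$-singular polynomials

**Proposition 3.2.** *If $f=f_M$ is $K$-singular, then an exact copy of $M$ can be built in time $n^{O(K)}$, with probability at least $2/3$, from $\sum_{j\le K}\binom nj$ non-adaptive queries as in Theorem 3.1.*

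The matrix $D^{A,B}$ has exactly one entry of order $K$, namely $\partial_Tf$, in row $A$ and column $B$. We first show that this entry is redundant when the matrix is singular. The argument is related to the use of shifts by Agrawal, Saha and Saxena (2013).

**Lemma 3.3.** *If $\det D^{A,B}=0$, then deleting row $A$ and column $B$ does not change the rank of $D^{A,B}$ over the field $\mathbb Q(X)$.*

*Proof.* Regard $f$ as a polynomial over $T$ with coefficients in $\mathbb F=\mathbb Q(X\setminus T)$, and let $C$ be its coefficient matrix. For $S,R\subseteq A$, let $U(x_A)_{S,R}$ be the monomial $x^{R\setminus S}$ if $S\subseteq R$, and $0$ otherwise. Define $U(x_B)$ in the same way. These matrices describe translations of the variables, so that

$$D^{A,B}=U(x_A)\,C\,U(x_B)^{\mathsf T}\qquad\text{and}\qquad U(x_A)^{-1}=U(-x_A).$$

Hence $C$ is singular, and $\lambda C=0$ for some nonzero row vector $\lambda$ over $\mathbb F$. The vector $\lambda U(-x_A)$ is then in the left kernel of $D^{A,B}$. Its entry at index $A$ is

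$$\sum_{R\subseteq A}\lambda_R\,(-x)^{A\setminus R}.$$

This is nonzero, because the $\lambda_R$ do not involve the variables of $A$. Thus row $A$ is a linear combination of the other rows. By symmetry, column $B$ is a linear combination of the other columns, and it remains so after row $A$ is deleted. ∎

We now prove the proposition.

**Choosing a center.** Let $N=3\cdot4^Kn^{K+1}$ and $\eta=(b-a)/N$. Choose the coordinates of a point $w$ independently and uniformly from $\{a+j\eta:0\le j<N\}$.

For each $T$ of size $K$ and each halving of $T$, fix a nonzero minor of $D^{A,B}$ of maximum size. If $D^{A,B}$ is singular, take one that avoids row $A$ and column $B$, as Lemma 3.3 allows. There are at most $n^K2^K$ such minors, each of degree at most $n2^{K/2}$. By the Schwartz–Zippel lemma, with probability at least $2/3$ none of them vanishes at $w$. We assume this from now on. In particular, every $D^{A,B}(w)$ has the same rank as $D^{A,B}$.

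**Reading the derivatives at the center.** Query $(\mathbf e,\,w+\eta\mathbf 1_R)$ for every $R\subseteq X$ with $|R|\le K$. By (1), this gives the values of $f$ at these points. Since $f$ is multilinear,

$$\partial_Sf(w)=\eta^{-|S|}\sum_{R\subseteq S}(-1)^{|S\setminus R|}f(w+\eta\mathbf 1_R)\qquad\text{for }|S|\le K.$$

No further query is made.

**Finding a rule for each set.** For each $T$ of size $K$, try all halvings until one is found for which $D(w)$ is singular, where $D=D^{A,B}$. Let $r$ be its rank. By Gaussian elimination, find a set $I$ of $r$ rows other than $A$, and a set $J$ of $r$ columns other than $B$, such that $D_{I,J}(w)$ is invertible. Our assumption on $w$ guarantees that they exist, and that $D$ itself has rank $r$. Therefore

$$\partial_Tf=D_{A,J}\,(D_{I,J})^{-1}\,D_{I,B}\tag{3}$$

as an identity of rational functions; the right side is $0$ if $r=0$. Every derivative on the right side has order less than $K$. The halvings chosen for different sets $T$ need not be consistent with each other.

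**Evaluating at an arbitrary point.** Given $y$, let $v=y-w$ and define $u_S(t)=\partial_Sf(w+tv)$. These are polynomials of degree at most $n$, and $f(y)=u_\emptyset(1)$. The chain rule gives

$$u_S'(t)=\sum_{x\notin S}v_x\,u_{S\cup\{x\}}(t).\tag{4}$$

We compute all $u_S$ with $|S|\le K$ modulo $t^{j+1}$, by induction on $j$. For $j=0$, they are the values $\partial_Sf(w)$. Suppose that $j\geq1$ and that they are known modulo $t^j$.

- If $|S|<K$, equation (4) gives $u_S'$ modulo $t^j$, and hence $u_S$ modulo $t^{j+1}$.
- If $|T|=K$, substitute $w+tv$ in (3). The entries on the right side are known modulo $t^{j+1}$, by the previous item. The matrix $D_{I,J}(w+tv)$ is invertible modulo $t^{j+1}$, because its constant term is invertible. This gives $u_T$ modulo $t^{j+1}$.

After $n$ rounds we know $u_\emptyset$, and thus $f(y)$. This works for every $y$, since the only matrices that must be invertible are the $D_{I,J}(w)$.

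Each round takes $n^{O(K)}$ arithmetic operations. The numbers passed from one round to the next are coefficients of the true polynomials $u_S$. Their bit length is therefore polynomial in $n$ and in the lengths of $w$ and $y$. This proves Proposition 3.2. ∎

**Example 3.4.** In Example 1.1, $f$ is a product of univariate linear polynomials, so it is 2-singular. Rule (3) reads $\partial_{\{x,x'\}}f=\partial_xf\cdot\partial_{x'}f/f$. Together with (4), it gives a closed system of differential equations for $f$ and its gradient along any line through $w$. ∎

### 3.2 Bounding $K$ for deterministic and decomposable circuits

A *restriction of $f$ to $T$* is obtained by giving rational values to the variables outside $T$. The rank of $D^{A,B}(w)$ is $\mathrm{rk}_A$ of the restriction given by $w$. Suppose that no restriction of $f$ to $K$ variables has full rank. Then, for each $T$, the product of the determinants over all halvings vanishes at every rational point, so one of them is the zero polynomial. Hence $f$ is $K$-singular. It is thus enough to rule out restrictions of full rank.

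**Lemma 3.5.** *Consider a structured circuit of size $s$, and let $Y$ be the set of leaves below a node of its vtree. Every restriction $g$ of its polynomial to a set $T$ satisfies $\mathrm{rk}_{Y\cap T}(g)\le s+1$.*

*Proof.* Let $W$ be the span of $1$ and of the polynomials of the gates whose features all lie in $Y$. Then $\dim W\le s+1$. We claim that the polynomial of every gate lies in $W\otimes\mathbb Q[X\setminus Y]$.

This holds for input gates and for gates whose features lie in $Y$, and it is preserved by $\lor$ and $\neg$. Consider any other $\land$-gate. If both of its inputs used features of $Y$, the vtree node that separates them would belong to the subtree with leaves $Y$. All features of the gate would then lie in $Y$. So one input avoids $Y$, and the claim is preserved. Fixing variables does not increase the rank. ∎

**Structured circuits.** Let $K=4\lceil\log(s+1)\rceil$ and $|T|=K$. Take a lowest vtree node with more than $K/4$ features of $T$ below it, and let $Y$ be the set of these features. Then $K/4<|Y|\le K/2$. Extend $Y$ to a set $A\subseteq T$ of size $K/2$. By Lemma 3.5,

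$$\mathrm{rk}_A(g)\le(s+1)\,2^{K/2-|Y|}<2^{K/2}.$$

**Layered circuits.** Appendix A shows that some $K=O(\log^{h+3}s)$ suffices.

**Formulas.** Raz (2006) proved that every multilinear formula for a full-rank polynomial in $K$ variables has size $K^{\Omega(\log K)}$. A restriction of $f_M$ has such a formula of size $O(s)$, so some $K=2^{O(\sqrt{\log s})}$ suffices.

**Arbitrary circuits.** Alon, Kumar and Volk (2020) proved that every syntactically multilinear circuit for a full-rank polynomial in $K$ variables has size $\Omega(K^2/\log^2K)$. Hence some $K=O(\sqrt s\log s)$ suffices.

Together with Proposition 3.2, this proves Theorem 3.1. ∎

Neither part of the proof uses that $M$ takes Boolean values. The same bounds therefore hold for learning the corresponding arithmetic models from value queries, when their coefficients are integers of polynomial length. This covers read-once oblivious branching programs of unknown order, syntactically multilinear circuits of constant depth, and multilinear formulas.

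## 4 Limits on Reconstruction from SHAP-Scores

Theorem 3.1 allows all probabilities to be as close to $1/2$ as we like. They cannot all be equal to $1/2$, even if the entities may be chosen freely. So the uniform and product settings of Arenas et al., which are equally tractable, differ exponentially in what they disclose.

**Theorem 4.1.** *For every even $n$ there is a family of constant-width OBDDs, all with the same order, with the following property. Any randomized algorithm that identifies a member with probability at least $2/3$, using adaptive explanation queries under the uniform distribution, needs $\Omega(2^{n/2}/n)$ queries.*

*Proof.* Let $n=2k$, and encode feature values and decisions by $\pm1$. This changes the scores only by a constant factor. Name the features $x_1,y_1,\dots,x_k,y_k$. For $\sigma\in\{\pm1\}^k$, define

$$F=\prod_{j=1}^kx_j,\qquad F_\sigma=F-2\prod_{j=1}^k\frac{x_j+\sigma_jy_j}2.$$

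Then $F_\sigma=-F$ if $x_jy_j=\sigma_j$ for all $j$, and $F_\sigma=F$ otherwise. Hence $F_\sigma$ has an OBDD of constant width in the order listed.

Under the uniform distribution, a monomial $\chi$ of degree $k$ gives score $\chi(\mathbf e)/k$ to each of its variables, and $0$ to the others. Both $F$ and $F_\sigma$ are homogeneous of degree $k$. By linearity, if $G$ is either of them, the score of a feature $z$ is

$$\frac{G(\mathbf e)-G(\mathbf e\text{ with }z\text{ flipped})}{2k}.$$

So a query has the same answer for $F_\sigma$ and $F$, unless $\sigma$ is within Hamming distance $1$ of $(x_jy_j)_{j\le k}$.

Fix the coins of an algorithm that makes $q$ queries, and run it on $F$. Its run on $F_\sigma$ is identical for all but $q(k+1)$ values of $\sigma$, and its output is correct for at most one of the identical runs. For uniformly random $\sigma$, the success probability is thus at most $(q(k+1)+1)/2^k$. ∎

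The precision of the scores also matters. If $q$ is a common denominator of the probabilities in a query, then $f_M(p)$ is a multiple of $q^{-n}$. Theorem 3.1 therefore needs only $O(n\log q)$ digits of each score.

Conversely, $\Omega(n)$ digits are necessary in its setting. Let $p\in[1/4,3/4]^X$, and let $M$ accept a single entity at distance at least $n/2$ from $\mathbf e$. Then $0\le\phi(S)\le(3/4)^{n/2}$ for all $S$. All scores are within $(3/4)^{n/2}$ of zero, whichever entity is accepted.

## 5 Reconstruction from Arbitrary Equations

Section 3 used that a product of determinants vanishes on the derivatives of $f$. Any other explicit equation works as well, and $f$ need not be multilinear.

An *equation of order $K$ and cost $\Delta\ge2^K$* is a nonzero integer polynomial $P$ in variables $(c_S)_{S\subseteq[K]}$, of degree at most $\Delta$. It comes with a procedure that evaluates it at rational points, in time polynomial in $\Delta$ and in their bit length. A polynomial $f$ *satisfies* $P$ if

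$$P\big((\partial_Sf)_{S\subseteq T}\big)=0$$

for every set $T$ of $K$ variables, where $T$ is identified with $[K]$ in increasing order. Such equations are algebraic natural proofs, in the sense of Forbes, Shpilka and Volk (2018) and Grochow et al. (2017), that read only multilinear coefficients.

**Theorem 5.1.** *Let $P$ be a given equation of order $K$ and cost $\Delta$. Let $f$ be an unknown polynomial that satisfies $P$, with $n$ variables, degree at most $d$, and integer coefficients of at most $\tau$ bits. From non-adaptive value queries in any prescribed rational box, a randomized algorithm builds, with probability at least $2/3$, a program that evaluates $f$ exactly at every rational point. Building and running the program take time polynomial in $(n(d+1))^K$, $\Delta$ and $\tau$.*

The proof is in Appendix B. The equation may now be nonlinear in its highest derivative, and derivatives of unbounded order must be maintained.

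**Corollary 5.2.** *For every $\varepsilon>0$, arithmetic circuits of constant depth and polynomial size, with integer constants of polynomial length, can be learned exactly from value queries in time $2^{O(n^\varepsilon)}$.*

*Proof.* Limaye, Srinivasan and Tavenas (2021) prove their lower bound by extracting the set-multilinear part of a circuit and bounding its rank. Their argument establishes the following. For all constants $\Gamma,c$ and all large $K$, there are a constant number of disjoint sets $Z_1,\dots,Z_k$ among $K$ variables, each assigned either to the rows or to the columns, with this property. For every polynomial over $\mathbb Q$ with a circuit of depth $\Gamma$ and size at most $K^c$, the matrix of coefficients of the monomials that take one variable from each $Z_i$ does not have maximum rank.

Let $P$ be any maximal minor of this matrix. Its entries are distinct multilinear coefficients, so $P$ is an equation of order $K$ and cost $2^{O(K)}$.

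Take $K=\lceil n^{\varepsilon/2}\rceil$. The values $\partial_Sf(w)$, for $S\subseteq T$, are the multilinear coefficients of $f(w+z)$ with $z$ supported on $T$. That polynomial has a circuit of constant depth and size $K^{O(1)}$, so $f$ satisfies $P$. Since $d$ and $\tau$ are polynomial in $n$, Theorem 5.1 gives the bound. ∎

## 6 Extensions and Future Work

We have not obtained a subexponential algorithm for all d-D circuits of polynomial size, nor for all FBDDs. The fourth bound of Theorem 3.1 improves on $2^n$ only for sizes somewhat below $n^2$. By Theorem 5.1, explicit equations of order $s^{o(1)}$ for syntactically multilinear circuits of size $s$ would close this gap. A superpolynomial lower bound for d-D circuits is now available (van Bremen and Pote 2026), but we do not know whether its proof yields such equations.

Two other questions remain. Can structured circuits be reconstructed in polynomial time? And what can be reconstructed efficiently when the entities may vary, but the product distribution is fixed and generic?

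## References

- Agrawal, M.; Saha, C.; Saxena, N. 2013. Quasi-polynomial hitting-set for set-depth-Δ formulas. *STOC*.
- Alon, N.; Kumar, M.; Volk, B. L. 2020. Unbalancing sets and an almost quadratic lower bound for syntactically multilinear arithmetic circuits. *Combinatorica* 40.
- Arenas, M.; Barceló, P.; Bertossi, L.; Monet, M. 2021. The tractability of SHAP-score-based explanations over deterministic and decomposable Boolean circuits. *AAAI*; arXiv:2007.14045.
- Beimel, A.; Bergadano, F.; Bshouty, N.; Kushilevitz, E.; Varricchio, S. 2000. Learning functions represented as multiplicity automata. *J. ACM* 47.
- Bhargava, V.; Dutta, P.; Ghosh, S.; Tengse, A. 2024. The complexity of order-finding for ROABPs. Preprint.
- Bhargava, V.; Saraf, S.; Volkovich, I. 2020. Reconstruction of depth-4 multilinear circuits. *SODA*.
- Carmosino, M.; Impagliazzo, R.; Kabanets, V.; Kolokolova, A. 2016. Learning algorithms from natural proofs. *CCC*.
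- Chatterjee, P.; Kush, D.; Saraf, S.; Shpilka, A. 2024. Lower bounds for set-multilinear branching programs. *CCC*.
- Cohen, O. I. 2026. Learning the topology of tree tensor networks with optimal copy complexity. arXiv:2611.38807.
- Forbes, M.; Shpilka, A.; Volk, B. L. 2018. Succinct hitting sets and barriers to proving lower bounds for algebraic circuits. *Theory of Computing* 14.
- Garg, A.; Kayal, N.; Saha, C. 2020. Learning sums of powers of low-degree polynomials in the non-degenerate case. *FOCS*.
- Grochow, J.; Kumar, M.; Saks, M.; Saraf, S. 2017. Towards an algebraic natural proofs barrier via polynomial identity testing. Preprint.
- Guo, Z.; Kumar, M.; Saptharishi, R.; Solomon, N. 2019. Derandomization from algebraic hardness: treading the borders. *FOCS*.
- Gupta, A.; Kayal, N.; Lokam, S. 2011. Efficient reconstruction of random multilinear formulas. *FOCS*.
- Kabanets, V.; Impagliazzo, R. 2004. Derandomizing polynomial identity tests means proving circuit lower bounds. *Computational Complexity* 13.
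- Kayal, N.; Saha, C. 2019. Reconstruction of non-degenerate homogeneous depth three circuits. *STOC*.
- Klivans, A.; Shpilka, A. 2006. Learning restricted models of arithmetic circuits. *Theory of Computing* 2.
- Limaye, N.; Srinivasan, S.; Tavenas, S. 2021. Superpolynomial lower bounds against low-depth algebraic circuits. *FOCS*.
- Lundberg, S.; Lee, S.-I. 2017. A unified approach to interpreting model predictions. *NeurIPS*.
- Milli, S.; Schmidt, L.; Dragan, A.; Hardt, M. 2019. Model reconstruction from model explanations. *Conference on Fairness, Accountability, and Transparency*.
- Owen, G. 1972. Multilinear extensions of games. *Management Science* 18.
- Pipatsrisawat, K.; Darwiche, A. 2008. New compilation languages based on structured decomposability. *AAAI*.
- Raz, R. 2006. Separation of multilinear circuit and formula size. *Theory of Computing* 2.
- Raz, R.; Yehudayoff, A. 2009. Lower bounds and separations for constant depth multilinear circuits. *Computational Complexity* 18.
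- Tramèr, F.; Zhang, F.; Juels, A.; Reiter, M.; Ristenpart, T. 2016. Stealing machine learning models via prediction APIs. *USENIX Security*.
- van Bremen, T.; Pote, Y. 2026. DNFs and d-Ds are superpolynomially separated. arXiv:2612.05167.
- Van den Broeck, G.; Lykov, A.; Schleich, M.; Suciu, D. 2021. On the tractability of SHAP explanations. *AAAI*; arXiv:2009.08634.

# Technical Appendix

## A Bounding $K$ for Layered Circuits

We use the random partition method, as applied to bounded depth by Raz and Yehudayoff (2009) and to sums of ordered programs by Chatterjee et al. (2024).

Fix positive integers $m$ and $\ell$. Call a multilinear polynomial $g$ over a set $Z$ *weak* if there are $m$ pairwise disjoint sets $Y\subseteq Z$, each with $|Y|\ge\ell$ and $\mathrm{rk}_Y(g)\le(s+1)^2$.

**Lemma A.1.** *Let $g$ be a restriction to $Z$ of the polynomial of an $h$-layered gate in a circuit of size $s$. If $|Z|\ge4m\ell(2m)^h$, then $g$ is a sum of at most $(s+1)^h$ weak polynomials.*

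*Proof.* We use induction on $h$.

**Case $h=0$.** Repeat the following step $2m$ times. Choose a lowest vtree node with at least $\ell$ unmarked features of $Z$ below it. Call these features a *piece*, and mark them. A piece has fewer than $2\ell$ features, so the process does not run out of features.

The *holes* of a piece are the maximal previously chosen nodes below its node. Each chosen node is a hole of at most one piece, so at least $m$ pieces have at most one hole. Such a piece consists of the features of $Z$ below one node, possibly minus those below another. By Lemma 3.5 and the properties in Section 2.4, its rank is at most $(s+1)^2$. So $g$ is weak.

**Case $h\ge1$.** Here $g$ is a linear combination of at most $s+1$ products, one of which may be the empty product. The factors of each product are restrictions of $(h-1)$-layered gates, over disjoint sets $Z_i\subseteq Z$. Consider one product.

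- Suppose that $|Z_i|\ge|Z|/(2m)$ for some $i$. By induction, that factor is a sum of at most $(s+1)^{h-1}$ weak polynomials over $Z_i$. Multiplying them by the other factors does not increase $\mathrm{rk}_Y$ for $Y\subseteq Z_i$.
- Otherwise, treat each unused variable of $Z$ as a singleton, and greedily merge the sets into groups of size at least $|Z|/(2m)$ and less than $|Z|/m$. This gives at least $m$ groups. Each has at least $\ell$ variables and rank at most $1$, so the product is weak. ∎

Now set

$$L=(s+1)^h,\qquad \theta=\lceil(h+2)\log(s+1)\rceil,\qquad\ell=4(\theta+1)^2,\qquad K=4m\ell(2m)^h.$$

For fixed $h$, we can choose $m=O(\log s)$ such that $2^m>L(K+1)$. Then $K=O(\log^{h+3}s)$.

Let $g$ be a restriction to $K$ variables, written as a sum of at most $L$ weak polynomials. Put each variable in $A$ or in $B$, independently and with equal probability. The *imbalance* of a set $Y$ is $\big||Y\cap A|-|Y\cap B|\big|$.

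If $|Y|\ge\ell$, each value of $|Y\cap A|$ has probability at most $1/\sqrt\ell$. The imbalance is therefore at most $\theta$ with probability at most $(\theta+1)/\sqrt\ell=1/2$. These events are independent for disjoint sets. So, except with probability $L2^{-m}<1/(K+1)$, every summand has one of its $m$ sets with imbalance at least $\theta+1$. As $(A,B)$ is a halving with probability at least $1/(K+1)$, some halving has this property.

In a halving, $Y$ and its complement have the same imbalance. If it is at least $\theta+1$, then a polynomial over $Y$ times a polynomial over the complement has $\mathrm{rk}_A$ at most $2^{K/2-\theta-1}$. Hence

$$\mathrm{rk}_A(g)\le L\,(s+1)^2\,2^{K/2-\theta-1}<2^{K/2},$$

and $g$ does not have full rank. ∎

## B Proof of Theorem 5.1

We may assume that $d\ge1$ and $n\ge K$, since otherwise $f$ can be interpolated directly. Let $\prec$ be the graded lexicographic order on exponent vectors, and identify sets with their indicator vectors.

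**Reading the Taylor coefficients.** Choose a center $w$ at random from a grid in the prescribed box, with $9\Delta^2dn^K$ values per coordinate. Write

$$f(w+z)=\sum_\beta a_{0,\beta}\,z^\beta.$$

Interpolate $f$ on each $K$-dimensional coordinate subspace through $w$. This gives all $a_{0,\beta}$ with $|\mathrm{supp}\,\beta|\le K$, and uses at most $n^K(d+1)^K$ queries.

**Obtaining an equation with a simple root.** This step follows the hybrid argument of Kabanets and Impagliazzo (2004). Fix $T$ of size $K$. List its subsets as $S_1\prec\dots\prec S_L$, where $L=2^K$, and write $c_i$ for $c_{S_i}$. For $0\le i\le L$, let

$$H_i=P(\partial_{S_1}f,\dots,\partial_{S_i}f,c_{i+1},\dots,c_L).$$

Then $H_0\ne0$ and $H_L=0$. Let $k$ be the least index with $H_k=0$. As a polynomial in $c_k$, $H_{k-1}$ is nonzero and has the root $\partial_{S_k}f$, with some multiplicity $\mu$ between $1$ and $\Delta$.

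Both $k$ and $\mu$ are found by testing whether certain polynomials are zero: the $H_i$, and the derivatives of $H_{k-1}$ in $c_k$ evaluated at this root. Over all $T$ there are at most $3\Delta n^K$ of them, each of degree at most $\Delta d$. Choose values $\bar c_i$ at random from a set of $9\Delta^2dn^K$ integers. With probability at least $2/3$, none of the nonzero ones vanishes at $(w,\bar c)$, and we assume this. Their values at that point are computed from the numbers $\partial_Sf(w)$, by evaluating $P$ and interpolating in $c_k$.

Define

$$Q_T(c_1,\dots,c_k)=\frac{\partial^{\mu-1}P}{\partial c_k^{\mu-1}}(c_1,\dots,c_k,\bar c_{k+1},\dots,\bar c_L).$$

We can evaluate $Q_T$ by interpolation. It satisfies

$$Q_T(\partial_{S_1}f,\dots,\partial_{S_k}f)=0,\qquad\delta_T:=\frac{\partial Q_T}{\partial c_k}\big(\partial_{S_1}f(w),\dots,\partial_{S_k}f(w)\big)\ne0.\tag{5}$$

**Evaluating at an arbitrary point.** Given $y$, let $v=y-w$ and write

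$$g(t,z)=f(w+tv+z)=\sum_{j,\beta}a_{j,\beta}\,t^jz^\beta.$$

Then $f(y)=\sum_{j\le d}a_{j,0}$, and $a_{j,\beta}=0$ when $j+|\beta|>d$. We compute the remaining $a_{j,\beta}$ with $|\mathrm{supp}\,\beta|\le K$ by induction on $j$. They are known for $j=0$. Let $j\ge1$.

*Support smaller than $K$.* The identity $\partial g/\partial t=\sum_xv_x\,\partial g/\partial z_x$ gives

$$j\,a_{j,\beta}=\sum_xv_x(\beta_x+1)\,a_{j-1,\beta+\mathbf 1_x},$$

and all terms on the right are known.

*Support equal to a set $T$ of size $K$.* We treat these $\beta$ in increasing order. Set $z_x=0$ for $x\notin T$, and let $\gamma=\beta-S_k$, which is a nonnegative vector. By (5), the coefficient of $t^jz^\gamma$ in

$$Q_T(\partial_{S_1}g,\dots,\partial_{S_k}g)\tag{6}$$

is zero, where the derivatives are taken in $z$.

This coefficient depends only on the numbers $a_{j',\gamma'+S_i}$ with $j'\le j$, $i\le k$, and $\gamma'\le\gamma$ coordinatewise. For these indices $\gamma'+S_i\preceq\beta$, with equality only if $\gamma'=\gamma$ and $i=k$. So all of these numbers are known, except $a_{j,\beta}$.

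Among the relevant terms, that unknown occurs only in the last argument of $Q_T$, as $\big(\prod_{x\in S_k}\beta_x\big)a_{j,\beta}\,t^jz^\gamma$. Since $j\ge1$, this term contributes to the coefficient of $t^jz^\gamma$ only when it is taken once and multiplied by constant terms. Therefore

$$a_{j,\beta}=-\frac{R}{\delta_T\prod_{x\in S_k}\beta_x},$$

where $R$ is the coefficient of $t^jz^\gamma$ in (6) after all coefficients of $g$ not yet computed are replaced by zero.

**Running time.** The polynomial that defines $R$ has degree at most $\Delta d$, and we can evaluate it. Univariate interpolation lets us evaluate its homogeneous part of degree $j+|\gamma|$. The mixed finite difference of order $(j,\gamma)$ of that part, with unit steps, equals $j!\,\gamma!\,R$. It uses at most $(d+1)^{K+1}$ evaluations.

There are at most $n^K(d+1)^{K+1}$ coefficients to compute. Each is a true coefficient of $g$, so its bit length is polynomial in $n$, $d$, $\tau$ and the lengths of $w$ and $y$. The total time is as claimed. ∎
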